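# Multitask Bandit Learning Through Unbiased Feedback Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\epsilon$-multi-player multi-armed bandit problem, players with similar tasks reduce the variance of their estimates by accepting bias from each other's data. We ask whether this bias is necessary when the players' *realized* losses, and not only their means, are within $\epsilon$ of each other. The losses may otherwise be adversarial. We show that the bias can be removed exactly by letting random pairs of players pull the same arm at the same time.

With $M$ players, $K$ arms and $T$ rounds, the minimax collective regret is $M\rho$ up to a logarithmic factor, where $\rho=\sqrt{T(1+K/M+\epsilon^2K)}$. Our algorithm, PairedAgg, needs no information about similarity. It gives every subset of players the minimax regret of that subset, up to logarithmic factors and lower-order terms. The worst-off player obeys a different law: its minimax regret is $\tilde\Theta(\rho+\min\{\sqrt{KT},(\epsilon KT^2/M)^{1/3}\})$. We also determine the trade-off between the two objectives.

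## 1 Introduction

Bandit learners that are deployed side by side are often exposed to the same events. Consider the branches of a retailer, each of which chooses one promotion per day. The success of a promotion may vary greatly with the weather and the news, yet differ only slightly between branches on any given day. These slight differences accumulate, so the branches may have different best promotions. How should they use each other's observations?

Wang et al. (2021) formulated the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem to study such questions. Their players act concurrently and receive independent stochastic rewards whose means differ by at most $\epsilon$. Their algorithm, RobustAgg, weighs the variance of a player's own samples against the bias of everyone else's. That bias limits collaboration in three ways:

- Exploration can be shared only for arms whose gaps are at least of order $\epsilon$.
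- The worst-case gain disappears once $\epsilon\gtrsim\sqrt{K/T}$.
- The gap-dependent gain disappears when $\epsilon$ is unknown.

The branches in our example are similar in another sense, because they share their fluctuations. We therefore impose the dissimilarity condition on the realized losses and drop all stochastic assumptions. To our knowledge, this version of the problem has been studied only at $\epsilon=0$, where it is a cooperative nonstochastic bandit problem, and at $\epsilon=1$, where the tasks are unrelated.

The difficulty is that players need two kinds of information. To track common fluctuations, they should spread out over the arms. To learn how they differ, they should pull the same arm simultaneously, so that the fluctuations cancel. They must do both while each follows its own distribution over arms, and without knowing who resembles whom.

Our contributions are as follows.

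- **Unbiased aggregation.** We give a joint sampling procedure that preserves every player's distribution over arms and yields unbiased, low-variance estimates of every player's losses.
- **Collective regret.** The resulting algorithm is nearly minimax optimal for every subset of players at once, with no knowledge of their dissimilarities (Theorems 1 and 2). Simultaneous pulls are necessary for this guarantee (Theorem 3).
- **Individual regret.** For known $\epsilon$, we determine the minimax regret of the worst-off player and its trade-off with collective regret, up to factors of $\ln K$ (Theorems 4 and 5).

The table compares the rates, with logarithmic factors omitted.

| | Regret per player |
|---|---|
| Individual Exp3 | $\sqrt{KT}$ |
| Naive pooling | $\sqrt{T(1+K/M)}+\epsilon T$ |
| **Minimax, average player** | $\sqrt{T(1+K/M)}+\epsilon\sqrt{KT}$ |
| **Minimax, worst-off player** | the line above, plus $\min\{\sqrt{KT},(\epsilon KT^2/M)^{1/3}\}$ |

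## 2 Problem Specification

There are $M$ players, $K\ge2$ arms and $T\ge\max(K,M)$ rounds. An *instance* is an array of losses $\ell^p_{t,i}\in[0,1]$, indexed by players $p$, rounds $t$ and arms $i$, and fixed before play begins.

**Definition 1.** The dissimilarity of a nonempty set $S\subseteq[M]$ is
$$\epsilon_S=\max_{t,i}\ \max_{p,q\in S}\ |\ell^p_{t,i}-\ell^q_{t,i}|.$$
An instance is an *$\epsilon$-instance* if $\epsilon_{[M]}\le\epsilon$, where $\epsilon\in[0,1]$.

Neither this model nor that of Wang et al. (2021) contains the other. Ours permits arbitrary nonstationarity. Theirs permits large independent noise, which our definition counts as dissimilarity.

**Interaction protocol.** In round $t$, each player $p$ pulls an arm $i^p_t$ and incurs the loss $\ell^p_{t,i^p_t}$. All pulls and incurred losses then become public. As in Wang et al. (2021), an algorithm may use any joint distribution over the $M$ pulls, given the history. A pull is *shared* if another player pulls the same arm in the same round.

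**Performance measures.** Each player competes with its own best arm:
$$R^p=\max_{i\in[K]}\ \mathbb E\sum_{t=1}^T\big(\ell^p_{t,i^p_t}-\ell^p_{t,i}\big).$$
The regret of a set $S$ is $R^S=\sum_{p\in S}R^p$. The *collective regret* is $R^{[M]}$, and the *individual regret* is $\max_pR^p$.

**Miscellaneous notations.** We write
$$\rho(m,\epsilon)=\sqrt{T\,(1+K/m+\epsilon^2K)},\qquad \rho=\rho(M,\epsilon).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors, and $\mathbb E_t$ conditions on the history before round $t$.

**Baselines.** Running Exp3 separately gives each player regret $O(\sqrt{KT\ln K})$ (Auer et al., 2002). Alternatively, all players can sample from one exponential-weights distribution and average their importance-weighted estimates. This average has bias at most $\epsilon$ for each player, so the same analysis gives regret $O(\sqrt{T(1+K/M)\ln K}+\epsilon T)$.

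### 2.1 Why should two players pull the same arm?

When $\epsilon=0$, a second observation of an arm in the same round carries no information. It is therefore natural to keep the players on distinct arms when $M\le K$. This can be costly when $\epsilon>0$.

**Example 1.** Let $\ell^p_{t,i}=\epsilon(U_{t,i}+Z^p_{t,i})$, where $U_{t,i}$ is a common random integer spread over about $1/\epsilon$ values and $Z^p_{t,i}$ is a private bit. A player's best arm is the one whose bits are slightly biased toward zero. An unshared pull measures that bias through loss noise of constant order. The difference of two simultaneous pulls has noise of order $\epsilon$.

**Claim 1.** An algorithm that never makes a shared pull has collective regret $\Omega(M\min\{\epsilon T,\sqrt{KT}\})$ on some $\epsilon$-instance.

The claim is a special case of Theorem 3. Together with Theorem 2, it shows that such an algorithm cannot improve on the better baseline beyond logarithmic factors.

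## 3 Collective Regret with Unknown Dissimilarities

Section 3.1 describes the algorithm, Section 3.2 gives its guarantee, and Section 3.3 gives lower bounds. The proofs are in Appendices A, B and D.

### 3.1 Algorithm: PairedAgg

Fix a round and omit its index. Suppose player $p$ wishes to sample from a distribution $x^p$ with positive entries. A *pairing plan* consists of one symmetric nonnegative matrix $F_i$ for each arm, such that
$$\sum_{q}F_i^{pq}=x_i^p\qquad\text{for all }p.$$
Player $p$ will give weight $F_i^{pq}/x_i^p$ to the data of player $q$ on arm $i$. Symmetry ensures that $q$ is not asked to pull that arm more often than it wishes to.

**Paired sampling.** For $p\ne q$, define
$$\beta^{pq}=\prod_{r\notin\{p,q\}}\Big(1-\tfrac12\sum_iF_i^{rq}\Big),\qquad \pi_i^q=\tfrac14\sum_{p\ne q}\beta^{pq}F_i^{pq}.$$
The players choose their arms in three steps.

1. Each player independently becomes a *leader* with probability $1/2$. Each leader $p$ independently draws $(i,q)$ with probability $F_i^{pq}$ and pulls $i$. If $q\ne p$, it invites $q$.
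2. A non-leader $q$ that receives exactly one invitation pulls the arm $i$ of its inviter $p$. We then say that *$p$ leads $q$ on $i$*.
3. Every remaining non-leader $q$ pulls arm $i$ with probability proportional to $x_i^q/2-\pi_i^q$.

**Loss estimates.** Player $p$ estimates $\ell_i^p$ by $A_i^p+D_i^p$, where
$$
\begin{aligned}
A_i^p&=\sum_q\frac{2F_i^{pq}}{x_i^px_i^q}\,\ell_i^q\,\mathbf 1\{q\text{ is a leader and pulls }i\},\\
D_i^p&=\sum_{q\ne p}\frac{4(\ell_i^p-\ell_i^q)}{\beta^{pq}x_i^p}\,\mathbf 1\{p\text{ leads }q\text{ on }i\}.
\end{aligned}\tag{1}
$$
The first term aggregates the players' feedback and is biased. The second cancels that bias. Its importance weight can be large, but it multiplies only a difference of losses.

**Choosing the plan.** The algorithm keeps a symmetric guess $h^{pq}$ of the squared dissimilarity of each pair, with $h^{pp}=0$. It uses the plan
$$F_i^{pq}=\min(x_i^p,x_i^q)\,\big(\min(\tau_i^p,\tau_i^q)-h^{pq}\big)_+.\tag{2}$$
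To find the levels $\tau_i^p$, raise them together from zero, and freeze $\tau_i^p$ as soon as row $p$ sums to $x_i^p$. A player thus draws first on those who appear most similar to it. It turns to others only when too few similar players are interested in the arm. The row sums are piecewise linear in the common level, so the plan can be computed in polynomial time.

**The learner.** Each player runs its own copy of a follow-the-regularized-leader algorithm with parameters $(\mathcal X,b,\Lambda)$. After receiving $g_1,\dots,g_{t-1}\in\mathbb R^K$, it outputs
$$x_t=\arg\min_{x\in\mathcal X}\ \sum_{s<t}\langle g_s,x\rangle+\lambda_t\sum_ix_i\ln(Kx_i)+b\sum_i\ln\frac1{Kx_i},\tag{3}$$
where
$$\lambda_t=\min\Big\{\Lambda,\ \frac{1+\sum_{s<t}\delta_s}{\ln K}\Big\},\qquad \delta_s=\sum_ix_{s,i}\min\Big\{\frac{g_{s,i}^2}{\lambda_s},\,|g_{s,i}|\Big\}.$$
We use two configurations:

- **(I)** $\mathcal X$ is the set of distributions with all entries at least $1/(KT)$, $b=16$, and $\Lambda=\infty$.
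- **(II)** $\mathcal X$ is the whole simplex, $b=0$, and $\Lambda<\infty$. This configuration appears only in Section 4.

> **Algorithm 1: PairedAgg**
>
> Initialize $h^{pq}=1/K$ for all $p\ne q$. In each round:
>
> 1. Each player $p$ obtains $x^p$ from its learner, run in configuration (I).
> 2. Compute the plan (2) and pull arms by paired sampling.
> 3. Each player $p$ feeds $A^p+D^p$ to its learner.
> 4. If $p$ led $q$ on $i$ and $(\ell_i^p-\ell_i^q)^2>h^{pq}$, call this a *surprise* and set $h^{pq}=h^{qp}=2(\ell_i^p-\ell_i^q)^2$.

### 3.2 Regret analysis

**Theorem 1.** On every instance, PairedAgg satisfies, for all nonempty $S\subseteq[M]$ simultaneously,
$$R^S\le C|S|\sqrt{T\ln K\Big(1+\frac{K\ln^2T}{|S|}+\epsilon_S^2K\Big)}+C|S|(K+M)\ln T.$$
For $S=[M]$, the factor $K+M$ can be replaced by $K$. In particular, on every $\epsilon$-instance,
$$R^{[M]}=\tilde O\big(M\sqrt T+\sqrt{KMT}+\epsilon M\sqrt{KT}+MK\big).$$

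**Comparison with the baselines.** The bias term $\epsilon T$ has become $\epsilon\sqrt{KT}$. Up to logarithms, collaboration therefore saves a factor of $\min\{\sqrt K,\sqrt M,1/\epsilon\}$ at every sufficiently long horizon. For example, take $M=K$, $\epsilon=K^{-1/2}$ and $T\ge K^2$. The better baseline guarantees $\tilde O(\sqrt{KT})$ per player. PairedAgg guarantees $\tilde O(\sqrt T)$ on average, which is the full-information rate.

**Fallback guarantee.** Taking $S=\{p\}$ gives $R^p=\tilde O(\sqrt{KT}+M)$, whatever the other players' losses are.

**Clusters and outliers.** The bound for $S$ does not depend on the losses outside $S$. Summing over a partition and applying Cauchy–Schwarz gives the following.

**Corollary 1.** If the players can be partitioned into $n$ unknown groups, each of dissimilarity at most $\epsilon$, then
$$R^{[M]}=\tilde O\big(M\sqrt T+\sqrt{nKMT}+\epsilon M\sqrt{KT}+M(K+M)\big).$$

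### 3.3 Lower bounds

The bounds in this subsection allow the algorithm to know $\epsilon$.

**Theorem 2.** Every algorithm has $R^{[M]}\ge cM\rho(M,\epsilon)$ on some $\epsilon$-instance.

Apply this with $|S|$ players and dissimilarity $\epsilon_S$. It shows that a group playing on its own, and knowing its dissimilarity, could improve the leading term of Theorem 1 by at most logarithmic factors in the worst case.

**Theorem 3.** Let $\epsilon>0$ and $\varphi\in[0,1]$. Suppose an algorithm makes at most $\varphi MT$ shared pulls in expectation on every $\epsilon$-instance. Then on some $\epsilon$-instance,
$$R^{[M]}\ge c\,\epsilon M\min\Big\{T,\ \sqrt{\frac{KT}{\varphi+\epsilon^2}}\Big\}.$$

Consider the regime in which $\epsilon$ and $K/T$ are small and $\epsilon^2K\ge1+K/M$. There, collective regret $O(M\rho)$ requires that a constant fraction of all pulls be shared on some instance. Independent uniform play shares at most an $M/K$ fraction.

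The additive term $K$ per player in Theorem 1 is also necessary for any algorithm with a fallback guarantee.

**Fact 1.** If an algorithm has $\max_pR^p\le T/8$ on every instance, then it has $R^{[M]}\ge\frac38M(K-1)$ on some $0$-instance.

## 4 Individual Regret with Known $\epsilon$

Theorem 1 controls the average regret within a group. One player may still have many plausible arms that nobody else wishes to pull. The others can explore those arms on its behalf, at a cost of order $\epsilon$ per pull. We now determine how much such help can achieve. The proofs are in Appendices C and D.

### 4.1 Upper bound

The helpers need one exploration distribution that covers every player's plausible arms and has small regret for all of them. We use exponential weights on the pooled estimates, with a learning rate below $1/(\epsilon T)$. At this rate, the differences between the players' cumulative losses change the weights by only a constant factor.

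> **Algorithm 2: HelpAgg$(\epsilon,B)$, for a budget $B\ge\rho$**
>
> Set $\Lambda=\rho+\epsilon T$, $\gamma=\min(B,\Lambda)/(2\Lambda)$, $k=1+\ln K$ and $\xi=16k/T$. In round $t$:
>
> 1. Let $y_i\propto\exp(-\sum_{s<t}A_{s,i}/\Lambda)$. Each player $p$ obtains $z^p$ from its learner, run in configuration (II), and sets $x^p=(1-\gamma)z^p+\gamma y$.
> 2. Let $X_i=\sum_px_i^p$. Pull arms by paired sampling with the plan $F_i^{pq}=x_i^px_i^q/X_i$. Under this plan $A^p$ is the same for all players; call it $A_t$.
> 3. Each player $p$ feeds $A_t+\tilde D^p$ to its learner, where
> $$\tilde D_i^p=\Big(D_i^p+\frac{8\epsilon\,\mathbf 1\{i_t^p=i\}}{x_i^p}\Big)\mathbf 1\{x_i^p\ge\xi\}.$$

**Theorem 4.** For every $B\ge\rho$ and every $\epsilon$-instance, HelpAgg$(\epsilon,B)$ satisfies $R^{[M]}\le CMB\ln K$ and
$$\max_pR^p\le C\ln K\,\Big(B+\min\Big\{\sqrt{KT},\ T\sqrt{\frac{\epsilon K}{MB}}\Big\}\Big).$$

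With $B=\rho$, Theorems 2 and 4 show that the minimax collective regret is $M\rho$ up to a factor of $O(\ln K)$, with no additive term.

### 4.2 Lower bound

**Theorem 5.** Let $B>0$. If an algorithm has $R^{[M]}\le MB$ on every $\epsilon$-instance, then on some $\epsilon$-instance,
$$\max_pR^p\ge c\,\Big(\rho+\min\Big\{\sqrt{KT},\ T\sqrt{\frac{\epsilon K}{MB}}\Big\}\Big).$$

**Corollary 2.** Let
$$B^*=\rho+\min\big\{\sqrt{KT},\ (\epsilon KT^2/M)^{1/3}\big\}.$$
The minimax individual regret over $\epsilon$-instances lies between $cB^*$ and $CB^*\ln K$. Moreover, Theorems 4 and 5 match up to factors of $O(\ln K)$ for every $B\in[\rho,B^*]$.

For $\epsilon=0$, the average player and the worst-off player have the same rate. For $\epsilon>0$ and $T\ge KM^2/\epsilon^2$, the worst-off player gains nothing in the worst case, although the average player keeps its gain.

The two objectives can also conflict. Take $M=K$, $\epsilon=K^{-1/2}$ and $T=K^3$. The minimax individual regret is then $\tilde\Theta(K^{11/6})$, but every algorithm with minimax collective regret has individual regret $\tilde\Omega(K^2)$.

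## 5 Related Work and Comparisons

### 5.1 Multi-agent bandits

The protocol, the pairwise dissimilarity condition and the collective objective come from Wang et al. (2021). Wang et al. (2022) analyze Thompson sampling in that model and allow only some players to be active in each round. Both papers assume independent stochastic rewards. Our results do not contradict their lower bounds, because independent noise does not cancel within a pair.

For identical adversarial losses, the rate $\tilde O(\sqrt{T(1+K/M)})$ is known from prediction with limited advice (Seldin et al., 2014) and cooperative bandits (Cesa-Bianchi et al., 2019). Bar-On and Mansour (2019) obtain individual guarantees in that setting. Our contribution concerns $\epsilon>0$.

Yi and Vojnović (2023) and Qiu et al. (2026) allow heterogeneous adversarial losses, but measure regret on the network's average loss. Herbster et al. (2021) use a known graph of users with similar preferred actions. Khodak et al. (2023) transfer information about optimal arms between consecutive tasks. In our setting, the players act simultaneously and may all have different best arms.

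The $T^{2/3}$ term has the form found by Seldin et al. (2014) for paid observations, and the proof of Theorem 5 follows their reasoning. In their model, the price of an observation is given. Here a helper pays its actual loss, and the main step is to show that useful observations are available at an amortized price of about $\epsilon$.

### 5.2 Variance reduction in online learning

The estimator (1) has the control-variate form of doubly robust estimation (Dudík et al., 2011) and of learning with loss predictors (Rakhlin and Sridharan, 2013; Wei et al., 2020). Those methods require a prediction for every arm. Ours constructs the reference from other players' bandit feedback, although most arms may go unobserved in a round.

Cancelling a common fluctuation with two simultaneous queries is familiar from two-point feedback (Agarwal et al., 2010). Cesa-Bianchi and Shamir (2018) and Eldowa et al. (2026) study similarity among the arms of one bandit.

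Our learner combines known tools: the entropy and log-barrier regularizer of Bubeck et al. (2018), and the tuning of AdaHedge (de Rooij et al., 2014). The construction of (2) adapts progressive filling from max-min fair allocation (Bertsekas and Gallager, 1992).

## 6 Conclusion and Future Work

When tasks share their fluctuations, heterogeneous feedback can be aggregated without bias and without knowing which tasks are similar. Paired sampling gives every group of players nearly its minimax regret. Protecting every single player requires additional exploration, whose cost we have determined up to logarithmic factors.

We do not know whether the individual rate $B^*$ can be attained without knowing $\epsilon$, or whether the additive term $M$ per player in Theorem 1 can be reduced. It would also be useful to obtain gap-dependent bounds for stochastic tasks with shared noise.

## Appendix A. Basic Properties of the Algorithm

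### A.1 Paired sampling

**Lemma 1.** For every pairing plan, paired sampling is well defined, and for all $p$ and $i$:

(a) Player $p$ pulls arm $i$ with probability $x_i^p$.

(b) $\mathbb EA_i^p=\sum_q(F_i^{pq}/x_i^p)\,\ell_i^q$ and $\mathbb E[A_i^p+D_i^p]=\ell_i^p$.

(c) $x_i^p\,\mathbb E(A_i^p)^2\le x_i^p+2\sum_q(F_i^{pq})^2/(x_i^px_i^q)$.

(d) On the event $L$ that $p$ leads $q$ on $i$, we have $x_i^p|D_i^p|\le8|\ell_i^p-\ell_i^q|$. Moreover,
$$x_i^p\,\mathbb E\big[(D_i^p)^2\mathbf 1_L\big]\le8\,\frac{F_i^{pq}}{x_i^p}\,(\ell_i^p-\ell_i^q)^2.$$

*Proof.* Player $r\ne q$ invites $q$ with probability $\frac12\sum_iF_i^{rq}$. By symmetry of the plan, these probabilities sum to at most $\frac12\sum_ix_i^q=\frac12$. Hence $\beta^{pq}\in[\frac12,1]$.

The event $L$ is the intersection of three independent events: $p$ is a leader and draws $(i,q)$; $q$ is not a leader; and no third player invites $q$. Therefore
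$$\Pr(L)=\tfrac14\beta^{pq}F_i^{pq}.\tag{4}$$

Player $q$ thus pulls $i$ in step 1 with probability $x_i^q/2$, and in step 2 with probability $\pi_i^q\le x_i^q/4$. The weights in step 3 are positive, and their sum is exactly the probability that $q$ reaches step 3. So $q$ pulls $i$ in step 3 with probability $x_i^q/2-\pi_i^q$. This proves (a).

The indicators in $A_i^p$ are independent, with means $x_i^q/2$. This gives the stated mean, which lies in $[0,1]$, and variance at most $2\sum_q(F_i^{pq})^2/((x_i^p)^2x_i^q)$. Part (c) follows.

By (4), $\mathbb ED_i^p=\sum_q(F_i^{pq}/x_i^p)(\ell_i^p-\ell_i^q)$, where the term $q=p$ vanishes. The weights sum to one, which proves (b). Finally, $p$ leads at most one player, so (d) follows from (1), (4) and $\beta^{pq}\ge\frac12$. ∎

### A.2 The plan

**Lemma 2.** Fix an arm and omit its index. Suppose that all $x^p\in[1/(KT),1]$. The construction (2) gives a symmetric matrix with row sums $x^p$, and:

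(a) If $F^{pq}>0$, then $h^{pq}\le\tau^p$.

(b) $\sum_q(F^{pq})^2/(x^px^q)\le\tau^p$.

(c) If $h^{pq}\le\bar h$ for all $p,q\in S$, then $\sum_{p\in S}\tau^p\le|S|\bar h+C\ln^2T$.

*Proof.* The row sums are continuous and nondecreasing in the common level. The diagonal entry alone would reach $x^p$ at level 1, so every player is eventually frozen. Once $p$ is frozen, its row no longer changes. This proves the first assertion, and (a) is immediate from (2).

For (b), use $F^{pq}\le\tau^px^q$ and $\sum_qF^{pq}=x^p$.

For (c), split $S$ into at most $1+\log_2(KT)$ classes, within each of which the values $x^p$ differ by a factor of at most two. Let $p$ have the $j$-th largest level in its class. At least $j$ players $q$ in that class, including $p$, have $\tau^q\ge\tau^p$. Hence
$$x^p\ge j\cdot\frac{x^p}{2}\,(\tau^p-\bar h)_+,$$
so $\tau^p\le\bar h+2/j$. Summing over all players and classes gives
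$$\sum_{p\in S}\tau^p\le|S|\bar h+2(1+\ln M)\big(1+\log_2(KT)\big).$$
The claim follows because $K,M\le T$. ∎

### A.3 The learner

**Lemma 3.** Run (3) in either configuration, and suppose that $x_{t,i}g_{t,i}\ge-b/2$ for all $t,i$. For any decomposition $g_t=g'_t+g''_t$, let
$$V=\sum_{t,i}x_{t,i}(g'_{t,i})^2,\qquad W=\sum_{t,i}x_{t,i}|g''_{t,i}|.$$
Then for every $u\in\mathcal X$,
$$\sum_t\langle g_t,x_t-u\rangle\le1+bK\ln T+C\sqrt{V\ln K}+8V/\Lambda+8W.$$

*Proof.* Let $\psi_t$ be the regularizer in (3), and let $\mathcal B_t$ be its Bregman divergence.

**Stability.** We first show that for every positive vector $y$,
$$\langle g_t,x_t-y\rangle-\mathcal B_t(y,x_t)\le\delta_t.\tag{5}$$
The left side is a sum over coordinates. Each term has the form $g(x-y)-\mathcal B(y)$, where $\mathcal B(x)=\mathcal B'(x)=0$ and $\mathcal B''(y)=\lambda_t/y+b/y^2$.

This term is concave in $y$, and its derivative at $2x$ is at most $-g-b/(2x)\le0$. It therefore suffices to consider $0<y\le2x$. In this range, $|y-x|\le x$ and $\mathcal B(y)\ge\lambda_t(y-x)^2/(4x)$. The term is thus at most $\min\{xg^2/\lambda_t,\,x|g|\}$, which proves (5).

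**Telescoping.** Let $\Phi_t$ be the objective in (3). Both sums in $\psi_t$ are nonnegative on the simplex and $\lambda_t$ is nondecreasing, so $0\le\psi_t\le\psi_{t+1}$ on $\mathcal X$. First-order optimality of $x_t$, followed by (5), gives
$$\Phi_{t+1}(x_{t+1})\ge\Phi_t(x_t)+\mathcal B_t(x_{t+1},x_t)+\langle g_t,x_{t+1}\rangle\ge\Phi_t(x_t)+\langle g_t,x_t\rangle-\delta_t.$$
Sum over $t$ and use $\Phi_{T+1}(x_{T+1})\le\Phi_{T+1}(u)$. This yields
$$\sum_t\langle g_t,x_t-u\rangle\le\psi_{T+1}(u)+\sum_t\delta_t\le1+bK\ln T+2\sum_t\delta_t.\tag{6}$$

**Tuning.** Let $v_t$ and $w_t$ be the contributions of round $t$ to $V$ and $W$. The function $\phi(a)=\min\{a^2/\lambda_t,|a|\}$ increases with $|a|$ and satisfies $\phi(2a)\le4\phi(a)$. Hence $\phi(a+a')\le4\phi(a)+4|a'|$. With Cauchy–Schwarz, this gives
$$\delta'_t:=(\delta_t-4w_t)_+\le4\min\{v_t/\lambda_t,\ \sqrt{v_t}\}.$$

The rounds with $\lambda_t=\Lambda$ contribute at most $4V/\Lambda$ to $\sum_t\delta'_t$. The other rounds form an initial segment, on which $\sum_{s<t}\delta'_s\le\lambda_t\ln K$. Summing over that segment,
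$$\Big(\sum_t\delta'_t\Big)^2=\sum_t\Big(2\delta'_t\sum_{s<t}\delta'_s+(\delta'_t)^2\Big)\le(8\ln K+16)V.$$
Thus $\sum_t\delta_t\le\sqrt{(8\ln K+16)V}+4V/\Lambda+4W$. Substituting into (6) completes the proof. ∎

## Appendix B. Proof of Theorem 1

Fix a player $p$. Since $A^p\ge0$, Lemma 1(d) gives $x_i^p(A_i^p+D_i^p)\ge-8$. So Lemma 3 applies with $b=16$. Take $g''=D^p$ in rounds in which $p$ leads a pair that has a surprise, and $g''=0$ otherwise. Denote the resulting sums by $V^p$ and $W^p$.

**Surprises.** A surprise more than doubles $h^{pq}$, and can occur only while $h^{pq}<1$. Each pair therefore has at most $\lceil\log_2K\rceil$ surprises. By Lemma 1(d),
$$W^p\le8M\lceil\log_2K\rceil.$$

**Variance.** Suppose $p$ leads $q$ on $i$ without a surprise. Then $(\ell_i^p-\ell_i^q)^2\le h^{pq}\le\tau_i^p$ by Lemma 2(a). Combining this with Lemma 1(c), Lemma 1(d) and Lemma 2(b),
$$\mathbb E_t\sum_ix_i^p(g'_i)^2\le2\sum_i(x_i^p+2\tau_i^p)+16\sum_i\tau_i^p=2+20\sum_i\tau_i^p.$$
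For $p,q\in S$, the update rule ensures that $h^{pq}\le1/K+2\epsilon_S^2$ at all times. Applying Lemma 2(c) to every arm and round gives
$$\sum_{p\in S}\mathbb EV^p\le CT\big(|S|+\epsilon_S^2K|S|+K\ln^2T\big).\tag{7}$$

**Conclusion.** Let $i$ be a best arm for $p$, and let $u=(1-1/T)e_i+\mathbf 1/(KT)\in\mathcal X$. The total loss of $u$ exceeds that of $i$ by at most one. Lemma 1(a), Lemma 1(b), Lemma 3 and Jensen's inequality give
$$R^p\le C\sqrt{\ln K\cdot\mathbb EV^p}+C(K+M)\ln T.$$
Summing over $p\in S$ and applying Cauchy–Schwarz and (7) proves the first assertion.

For $S=[M]$, take $g''=0$ in every round, so that $W^p=0$. The conditional variance term is now at most $2+4\sum_i\tau_i^p+16\epsilon_{[M]}^2K$. Hence (7) still holds, and the term $M\ln T$ disappears. ∎

## Appendix C. Proof of Theorem 4

We may assume $B\le\Lambda$. Indeed, a larger budget gives the same algorithm, and both asserted per-player bounds at $B=\Lambda$ are $O(\Lambda\ln K)$. Thus $\gamma=B/(2\Lambda)\le\frac12$, and
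$$z_i^p\le2x_i^p,\qquad X_i\ge\gamma My_i.$$

By Lemma 1, the mean $\bar\ell_{t,i}=\mathbb E_tA_{t,i}$ is within $\epsilon$ of every $\ell^p_{t,i}$, and $\mathbb E_tA_{t,i}^2\le1+2/X_{t,i}$. The same lemma shows that $\tilde D^p_{t,i}$ lies in $[0,16\epsilon/x^p_{t,i}]$ and vanishes unless $p$ pulls $i$. Consequently,
$$0\le\tilde D^p_{t,i}\le\frac{16\epsilon}{\xi}\le\frac\Lambda k,\qquad \mathbb E_t\tilde D^p_{t,i}\le9\epsilon,\qquad \mathbb E_t(\tilde D^p_{t,i})^2\le\frac{256\epsilon^2}{x^p_{t,i}}.\tag{8}$$

### C.1 The exploration distribution covers every player

**Lemma 4.** For all $p$ and $t$, we have $\mathbb E\sum_iz^p_{t,i}/y_{t,i}\le CK$.

*Proof.* Let $H_i=\sum_{s<t}\tilde D^p_{s,i}$ and $G_i=H_i+\sum_{s<t}A_{s,i}$. In configuration (II), $z_i\propto e^{-G_i/\lambda_t}$ with $\lambda_t\le\Lambda$. Define a distribution $u$ by $u_i\propto e^{-G_i/\Lambda}$.

Both $u_i$ and $z_i/u_i$ are nonincreasing functions of $G_i$. Chebyshev's sum inequality gives
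$$\sum_i\frac{z_i}{u_i}=\Big(\sum_iu_i\Big)\Big(\sum_i\frac{z_i}{u_i}\Big)\le K\sum_iz_i=K.$$
Since $H\ge0$, we also have $u_i\le y_i\exp(\max_jH_j/\Lambda)$. It remains to bound the expectation of this exponential.

By (8) and the inequality $e^a\le1+2a$ on $[0,1]$,
$$\mathbb E\,e^{kH_j/\Lambda}\le(1+18k\epsilon/\Lambda)^T\le e^{18k}.$$
Jensen's inequality now gives $\mathbb E\exp(\max_jH_j/\Lambda)\le(Ke^{18k})^{1/k}\le e^{19}$. ∎

### C.2 Regret bounds

Fix a player $p$ and a best arm $i$ for it. By Lemma 1(a),
$$R^p=\gamma\,\mathbb E\sum_t\langle y_t-e_i,\ell_t^p\rangle+(1-\gamma)\,\mathbb E\sum_t\langle z_t^p-e_i,\ell_t^p\rangle.$$

**The cost of helping.** Exponential weights with nonnegative losses satisfies the standard inequality
$$\sum_t\langle y_t-e_i,A_t\rangle\le\Lambda\ln K+\frac1\Lambda\sum_{t,j}y_{t,j}A_{t,j}^2.$$
Take expectations, and use $X_j\ge\gamma My_j$ and $|\bar\ell_{t,j}-\ell^p_{t,j}|\le\epsilon$. Since $T(1+K/M)\le\rho^2$ and $\rho\le B\le\Lambda$, we obtain
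$$\gamma\,\mathbb E\sum_t\langle y_t-e_i,\ell_t^p\rangle\le\gamma\Lambda\ln K+\frac T\Lambda\Big(\gamma+\frac{2K}M\Big)+2\gamma\epsilon T\le CB\ln K.\tag{9}$$

**The player's own learner.** Its input $g_t=A_t+\tilde D_t^p$ is nonnegative and satisfies
$$0\le\ell^p_{t,j}+8\epsilon-\mathbb E_tg_{t,j}\le9\epsilon\,\mathbf 1\{x^p_{t,j}<\xi\}.$$
The common shift $8\epsilon$ does not affect regret. The arms with $x^p_{t,j}<\xi$ have total $z_t^p$-mass at most $\min\{1,2K\xi\}\le\sqrt{2K\xi}$. The remaining bias therefore costs at most $9\epsilon T\sqrt{2K\xi}\le C\rho\sqrt k$.

Let $V^p=\sum_{t,j}z^p_{t,j}g_{t,j}^2$. Lemma 3 with $g''=0$, together with (9), gives
$$R^p\le CB\ln K+C\sqrt{\ln K\cdot\mathbb EV^p}+8\,\mathbb EV^p/\Lambda.\tag{10}$$
By (8) and the second-moment bound on $A$,
$$\mathbb EV^p\le CT(1+\epsilon^2K)+4\sum_t\mathbb EJ_t^p,\qquad\text{where }J_t^p=\sum_j\frac{z^p_{t,j}}{X_{t,j}}.$$

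**Collective regret.** Since $z^p\le2x^p$, we have $\sum_pJ_t^p\le2K$. Hence $\sum_p\mathbb EV^p\le CM\rho^2$. Summing (10) and applying Cauchy–Schwarz gives $R^{[M]}\le CMB\ln K$.

**Individual regret.** We have $J_t^p\le2K$, and Lemma 4 gives $\mathbb EJ_t^p\le CK/(\gamma M)$. Hence
$$\mathbb EV^p\le C\rho^2+C\min\Big\{KT,\ \frac{KT\Lambda}{MB}\Big\}.$$
Because $KT/M\le\rho^2$ and $B,\Lambda\ge\rho$, the last term of (10) is at most $C\rho$. Also,
$$\frac{KT\Lambda}{MB}\le\rho^2+\frac{\epsilon KT^2}{MB}.$$
Substituting these bounds into (10) proves the theorem. ∎

## Appendix D. Proof of the Lower Bounds

### D.1 Auxiliary facts

Our constructions draw a loss array at random, in such a way that every outcome is an $\epsilon$-instance. The average of $R^p$ over arrays is at least the expected regret of $p$ against its arm of smallest mean loss. It therefore suffices to bound the latter quantity from below.

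We use the chain rule for KL divergence and the bound
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-a)\big)\le6a^2\qquad(0\le a\le\tfrac14).$$
The following lemma is the usual averaging argument of Auer et al. (2002).

**Lemma 5.** Let $n\ge2$, and let $N_1,\dots,N_n\ge0$ be random variables whose sum is at most $T$. If the laws $P_0,\dots,P_n$ satisfy $\frac1n\sum_{j=1}^n\mathrm{KL}(P_0\|P_j)\le\frac1{50}$, then $\frac1n\sum_{j=1}^n\mathbb E_{P_j}[T-N_j]\ge0.4\,T$.

*Proof.* Pinsker's inequality gives $\mathbb E_{P_j}N_j\le\mathbb E_{P_0}N_j+T\sqrt{\mathrm{KL}(P_0\|P_j)/2}$. By Jensen's inequality, the average of the right side is at most $T/2+T/10$. ∎

### D.2 Proof of Theorem 3

**Construction.** Let $n=\lfloor1/\epsilon\rfloor$, and define a distribution on $\{0,\dots,n-1\}$ by
$$f_m=\frac2{n+1}\sin^2\frac{\pi(m+1)}{n+1}.$$
Put $f_{-1}=f_n=0$. The unit vector $(\sqrt{f_m})$ is the first Dirichlet eigenvector of the second-difference operator, so
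$$\sum_{m=0}^n\big(\sqrt{f_m}-\sqrt{f_{m-1}}\big)^2=2-2\cos\frac\pi{n+1}\le\pi^2\epsilon^2.\tag{11}$$

Independently for each player, let $j_p=0$ with probability $1/2$, and otherwise let $j_p$ be uniform on $[K]$. Given these indices, draw independent variables $U_{t,i}\sim f$ and $Z^p_{t,i}\sim\mathrm{Ber}(\frac12-\theta\mathbf 1\{i=j_p\})$, where
$$\theta=\min\Big\{\frac14,\ \sqrt{\frac K{4000\,T(\varphi+\epsilon^2)}}\Big\}.$$
The losses $\ell^p_{t,i}=\epsilon(U_{t,i}+Z^p_{t,i})$ always form an $\epsilon$-instance.

**Information in one round.** Fix $p$. Let $P_j$ be the joint law of the interaction history and $(j_q)_{q\ne p}$, given $j_p=j$. A round contributes to $\mathrm{KL}(P_0\|P_j)$ only if $p$ pulls $j$.

If that pull is shared, the contribution is at most $6\theta^2$, by data processing. If it is unshared, the only observation of arm $j$ is $U_{t,j}+Z^p_{t,j}$. Its probabilities at $m$ under the two laws differ by $\theta|f_m-f_{m-1}|$, and both are at least $(f_m+f_{m-1})/4$. Bounding KL by $\chi^2$ and using (11), the contribution is at most
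$$4\theta^2\sum_m\frac{(f_m-f_{m-1})^2}{f_m+f_{m-1}}\le8\theta^2\sum_m\big(\sqrt{f_m}-\sqrt{f_{m-1}}\big)^2\le80\,\theta^2\epsilon^2.$$

**Conclusion.** Let $s_p$ be the expected number of shared pulls by $p$, given $j_p=0$. This event has probability $1/2$, so the hypothesis gives $\sum_ps_p\le2\varphi MT$. At least half of the players therefore have $s_p\le4\varphi T$. For each of them,
$$\frac1K\sum_{j=1}^K\mathrm{KL}(P_0\|P_j)\le\frac{\theta^2T(80\epsilon^2+24\varphi)}K\le\frac1{50}.$$
Given $j_p=j\ne0$, every pull of another arm costs $\theta\epsilon$ in expectation. By Lemma 5, each of these players has expected regret at least $0.2\,\theta\epsilon T$. The other players have nonnegative expected regret, so the total is at least $0.1\,\theta\epsilon MT$. ∎

### D.3 Proof of Theorem 2

Give all players identical losses, independent across rounds and arms. Under $P_0$, they are $\mathrm{Ber}(\frac12)$. Under $P_j$, the mean of arm $j$ is lowered by
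$$\Delta=\frac1{20}\sqrt{\frac K{T\min(K,M)}}.$$
At most $\min(K,M)$ distinct arms are observed in a round. Hence
$$\frac1K\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{6\Delta^2T\min(K,M)}K\le\frac1{50}.$$
By Lemma 5, every player has regret at least $0.4\Delta T\ge c\sqrt{T(1+K/M)}$ on average over $j$.

For $\epsilon>0$, Theorem 3 with $\varphi=1$ gives the further bound $c\,\epsilon M\sqrt{KT}$, because $T\ge K$. The larger of the two collective bounds is at least $cM\rho$. ∎

### D.4 Proof of Fact 1

Consider the $0$-instance in which arm $K$ always has loss $1/2$ and every other arm always has loss 1. Fix a player $p$ and an arm $j<K$, and form a second instance by changing the losses of $p$ on $j$ to zero.

The two runs can be coupled to agree until $p$ first pulls $j$. In the second instance, the realized regret of $p$ is nonnegative, and it is at least $T/2$ if $p$ never pulls $j$. So $p$ pulls $j$ with probability at least $3/4$ in both instances. In the first instance, such a pull costs $1/2$. Summing over $j$ and $p$ proves the fact. ∎

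### D.5 Proof of Theorem 5

Theorem 2 gives the term $c\rho$. It also gives the whole statement when $\epsilon=0$ or $K=2$. Assume therefore that $\epsilon>0$ and $K\ge3$.

Let arm $K$ have constant loss $\frac12$ for player 1 and $\frac12-\frac\epsilon2$ for every other player. On arms $1,\dots,K-1$, give all players identical losses, independent across rounds and arms. Under $P_0$, these are $\mathrm{Ber}(\frac12)$. Under $P_j$, the mean of arm $j$ is lowered by
$$\Delta=\frac1{20}\sqrt{\frac{K-1}{T+2MB/\epsilon}}.$$

Under $P_0$, each pull of an arm $i<K$ by a player other than player 1 costs $\epsilon/2$ in expectation. By hypothesis, there are at most $2MB/\epsilon$ such pulls in expectation. Player 1 makes at most $T$ more. Therefore
$$\frac1{K-1}\sum_{j<K}\mathrm{KL}(P_0\|P_j)\le\frac{6\Delta^2(T+2MB/\epsilon)}{K-1}\le\frac1{50}.$$
By Lemma 5, the regret of player 1, averaged over $j$, is at least
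$$0.4\,\Delta T\ge c\min\Big\{\sqrt{KT},\ T\sqrt{\frac{\epsilon K}{MB}}\Big\}.$$
Taking the larger of the two lower bounds completes the proof. ∎

### D.6 Proof of Corollary 2

Write $a=(\epsilon KT^2/M)^{1/3}$ and $B_1=\min\{\sqrt{KT},a\}$, so that $B^*=\rho+B_1$. The minimum in Theorems 4 and 5 is
$$m(B)=\min\big\{\sqrt{KT},\ \sqrt{a^3/B}\big\}.$$

We have $m(B^*)\le B_1$, so Theorem 4 with budget $B^*$ gives the upper bound.

Conversely, suppose an algorithm has worst-case individual regret $I$. Its collective regret is at most $MI$, so Theorem 5 gives $I\ge c(\rho+m(I))$. Thus either $I\ge c\sqrt{KT}$ or $I\ge ca$. In both cases $I\ge cB^*$.

Finally, let $\rho\le B\le B^*$. Then either $B\le2\rho$ or $B\le2B_1$, and in the second case $m(B)\ge B/(2\sqrt2)$. Hence $B+m(B)\le C(\rho+m(B))$, so the two theorems match throughout this range. ∎
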